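\documentclass[10pt, twocolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{A Short Proof of the Precise Phase Transition of Total Variation Minimization}
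\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex programs that recover a structured signal from Gaussian measurements pass abruptly from failure to success as the number of measurements grows. For total variation (TV) minimization, Zhang, Xu, Cai and Lai showed that this transition occurs at the minimax mean square error of TV denoising. Their proof verifies a weak decomposability condition by matrix computations and then invokes an estimate of Foygel and Mackey. We give a short proof that needs neither step. It combines a one-line inequality for projections with Gaussian concentration around a median level set. The proof shows that, for every signal, the denoising error and the statistical dimension of the descent cone differ by at most one. This bound holds for every semi-norm.
\end{abstract}

\section{Introduction}
Convex optimization can recover a structured signal from far fewer linear measurements than the signal has coordinates. With random measurements, recovery typically shows a phase transition: it is very unlikely below a certain number of measurements and very likely slightly above it. Convex geometry explains this behavior, and it locates the threshold for regularizers such as the $\ell_1$ norm and the nuclear norm \cite{Stojnic,CRPW,ALMT}.

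This paper concerns piece-wise constant signals, a standard model in denoising and imaging \cite{ROF}. Let $\bB\in\R^{(n-1)\times n}$ be the difference matrix, $(\bB\bu)_i=\bu_i-\bu_{i+1}$. Given measurements $\by=\bA\bx$ of a signal $\bx\in\R^n$, with $\bA\in\R^{m\times n}$, total variation (TV) minimization solves
\begin{equation}\label{eq:TV}
\min_{\bu}\ \|\bB\bu\|_1\quad\text{s.t.}\quad \bA\bu=\by.
\end{equation}

Two quantities have been tied to the threshold of \eqref{eq:TV}. First, Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} proved that the transition of any convex regularizer occurs at the statistical dimension of its descent cone. For TV, this quantity is hard to evaluate directly.

Second, Donoho, Johnstone and Montanari \cite{DJM} predicted that the threshold is the minimax mean square error (MSE) of TV denoising. Oymak and Hassibi \cite{OH} gave a geometric formula for this MSE, which shows that it is at least the statistical dimension. The main theorem of Zhang, Xu, Cai and Lai \cite{ZXCL} is that the difference is negligible, so that the MSE is the phase transition of \eqref{eq:TV}.

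Our contribution is a simpler proof of that theorem. We show directly, from two lemmas of a few lines each, that the difference lies between $0$ and $1$. The argument does not look at the jumps of $\bx$ or at the entries of $\bB$.

We now compare this with the closest earlier work. The proof in \cite{ZXCL} establishes weak decomposability of the TV subdifferential and leaves the comparison of the two quantities to Foygel and Mackey \cite[Prop.~1]{FM}. Another comparison is \cite[Thm.~4.3]{ALMT}. For TV, its error term contains the unbounded factor $\|\bx\|_2/\|\bB\bx\|_1$. Daei, Haddadi, Amini and Lotz \cite{DHAL} later relaxed weak decomposability, with an error bound that grows with the Gaussian width of the descent cone. We use none of these estimates. We do borrow from \cite{ALMT,FM} the idea of studying the best scaling of the subdifferential as a function of the Gaussian vector and replacing it by a constant.

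Section~\ref{sec:background} fixes the notation, states the results that we quote, and explains the approach. Section~\ref{sec:result} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Definitions and Notations}
Let $f(\bu):=\|\bB\bu\|_1$. Since $f$ is finite and convex, its subdifferential $\partial f(\bx)$ is non-empty, compact and convex. Every $\bw\in\partial f(\bx)$ satisfies $f(\bu)\ge f(\bx)+\langle\bw,\bu-\bx\rangle$ for all $\bu$. Taking $\bu=\mathbf{0}$ and $\bu=2\bx$ gives
\begin{equation}\label{eq:euler}
\langle\bw,\bx\rangle=f(\bx),\qquad\forall\,\bw\in\partial f(\bx).
\end{equation}

Expectations and probabilities involving $\bg$ refer to a standard Gaussian vector in $\R^n$. For a non-empty $\cS\subseteq\R^n$, put
\begin{align*}
\cone(\cS)&:=\textstyle\bigcup_{\lambda\ge0}\lambda\cS,\\
\dist(\bg,\cS)&:=\textstyle\inf_{\bu\in\cS}\|\bg-\bu\|_2,\\
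D(\cS)&:=\E\{\dist(\bg,\cS)^2\}.
\end{align*}
The two quantities to be compared are
\begin{align*}
\delta(\bx)&:=D(\cone(\partial f(\bx))),\\
M(\bx)&:=\inf_{\lambda\ge0}D(\lambda\partial f(\bx)).
\end{align*}
If $f(\bx)>0$, the compact set $\partial f(\bx)$ omits the origin by \eqref{eq:euler}. Then $D(\lambda\partial f(\bx))$ is continuous in $\lambda$ and tends to infinity, so the infimum is a minimum, as written in \cite{ZXCL}. We write an infimum in order to include constant signals.

We use two textbook facts. First, the Euclidean projection $P$ onto a non-empty closed convex set $\cC$ is continuous, and
\begin{equation}\label{eq:obtuse}
\langle\bz-P\bz,\bu-P\bz\rangle\le0,\qquad\forall\,\bz\in\R^n,\ \bu\in\cC.
\end{equation}
Second, if $\cS$ is closed and $\Prob\{\bg\in\cS\}\ge1/2$, the Gaussian isoperimetric inequality \cite{Borell,ST} gives
\begin{equation}\label{eq:iso}
\Prob\{\dist(\bg,\cS)>t\}\le\Prob\{\xi>t\},\qquad\forall\,t\ge0,
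\end{equation}
where $\xi\sim\mathcal{N}(0,1)$.

\subsection{Phase Transition Predicted by Denoising \cite{DJM,OH}}
Let $\hat\bx$ minimize $\frac12\|\bx+\sigma\bg-\bu\|_2^2+\sigma\lambda f(\bu)$ over $\bu$. By \cite[Thm.~1.1]{OH},
\[
\sup_{\sigma>0}\ \sigma^{-2}\,\E\|\hat\bx-\bx\|_2^2=D(\lambda\partial f(\bx)).
\]
Thus $M(\bx)$ is the normalized MSE of the optimally tuned TV denoiser at the worst noise level. This connects $M(\bx)$ with the prediction of \cite{DJM}. It is not needed in the proof.

\subsection{Phase Transition Based on the Descent Cone \cite{ALMT}}
Let $\bA$ have independent $\mathcal{N}(0,1)$ entries, and let $p_m(\bx)$ be the probability that $\bx$ is the unique solution of \eqref{eq:TV}. For $\eta\in(0,1)$, put $a_\eta:=\sqrt{8\log(4/\eta)}$. Theorem~II of \cite{ALMT}, which is also the starting point of \cite{ZXCL}, gives
\begin{equation}\label{eq:almt}
\begin{aligned}
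m\ge\delta(\bx)+a_\eta\sqrt n\ &\Longrightarrow\ p_m(\bx)\ge1-\eta,\\
m\le\delta(\bx)-a_\eta\sqrt n\ &\Longrightarrow\ p_m(\bx)\le\eta.
\end{aligned}
\end{equation}

In \cite{ALMT} the threshold is the statistical dimension $D(\cT^\circ)$, where $\cT^\circ$ is the polar of the descent cone $\cT$ of $f$ at $\bx$. This is $\delta(\bx)$, because $\cT^\circ=\cone(\partial f(\bx))$. For $f(\bx)>0$, that identity is \cite[Cor.~23.7.1]{Rock}. For $f(\bx)=0$, we have $\cT=\ker\bB$ and $\partial f(\bx)=\bB^T[-1,1]^{n-1}$, so both sides are the range of $\bB^T$.

\subsection{Central Issue and Our Approach}
Statement \eqref{eq:almt} says nothing about $M(\bx)$. The issue is to bound $M(\bx)-\delta(\bx)$, and the bound displayed in \cite{ZXCL} is
\begin{equation}\label{eq:six}
\delta(\bx)\le M(\bx)\le\delta(\bx)+6.
\end{equation}
The result quoted there, \cite[Prop.~1]{FM}, is in fact stated for square roots: $\sqrt{M(\bx)}\le\sqrt{\delta(\bx)}+6$. It yields an error of $12\sqrt{\delta(\bx)}+36$. This suffices for the asymptotic conclusion of \cite{ZXCL}, but not for \eqref{eq:six} as written. We prove \eqref{eq:six} itself, with $1$ in place of $6$.

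The projection of $\bg$ onto $\cone(\partial f(\bx))$ lies in $\tau(\bg)\partial f(\bx)$ for some scale $\tau(\bg)\ge0$. The arguments of \cite{ALMT,FM} control the fluctuations of $\tau(\bg)$, and this is where their dependence on $\bx$ or on decomposability enters. We do not estimate these fluctuations. Instead, we move $\bg$ to a point $\bz$ at which $\tau$ equals its median, and use the projection of $\bz$ in place of the projection of $\bg$. This costs at most $\|\bg-\bz\|_2^2$ (Lemma~\ref{lem:proj}). For the nearest such $\bz$, the mean cost is at most $1$ (Lemma~\ref{lem:median}).

\section{Main Result}\label{sec:result}
The first lemma is a variant of the usual three-point inequality for projections.

\begin{lem}\label{lem:proj}
Let $P$ be the projection onto a non-empty closed convex set $\cC\subseteq\R^n$. For all $\bg,\bz\in\R^n$,
\[
\|\bg-P\bz\|_2^2\le\dist(\bg,\cC)^2+\|\bg-\bz\|_2^2.
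\]
\end{lem}
\begin{proof}
Put $\ba=\bg-P\bg$, $\bb=P\bg-P\bz$ and $\bc=P\bz-\bz$. By \eqref{eq:obtuse} with $\bu=P\bg$, we have $\langle\bb,\bc\rangle\ge0$. The right side of the claim minus the left side is
\begin{multline*}
\|\ba\|_2^2+\|\ba+\bb+\bc\|_2^2-\|\ba+\bb\|_2^2\\
=\|\ba+\bc\|_2^2+2\langle\bb,\bc\rangle,
\end{multline*}
which is nonnegative.
\end{proof}

The second lemma is the Gaussian form of L\'evy's classical observation that measure concentrates near a median level set; see \cite[Ch.~2]{MS}.

\begin{lem}\label{lem:median}
Let $\tau:\R^n\to\R$ be continuous, and let $\mu$ be a median of $\tau(\bg)$. Then $\cZ:=\{\bz:\tau(\bz)=\mu\}$ is non-empty and $D(\cZ)\le1$.
\end{lem}
\begin{proof}
The closed sets $\cZ_-:=\{\tau\le\mu\}$ and $\cZ_+:=\{\tau\ge\mu\}$ cover $\R^n$, and each has Gaussian measure at least $1/2$. By the intermediate value theorem, every segment from one of them to the other meets $\cZ$. Hence $\cZ\ne\emptyset$ and
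\[
\dist(\bg,\cZ)^2\le\dist(\bg,\cZ_-)^2+\dist(\bg,\cZ_+)^2.
\]
By \eqref{eq:iso}, each term on the right has mean at most $\int_0^\infty2t\,\Prob\{\xi>t\}\,dt=1/2$.
\end{proof}

The two lemmas give the theorem of \cite{ZXCL} in the following form.

\begin{thm}\label{thm:main}
The TV minimization problem \eqref{eq:TV} has its phase transition at $M(\bx)=\inf_{\lambda\ge0}D(\lambda\partial f(\bx))$. More precisely, for every $\bx\in\R^n$,
\begin{equation}\label{eq:main}
\delta(\bx)\le M(\bx)\le\delta(\bx)+1,
\end{equation}
and for every $\eta\in(0,1)$,
\begin{equation}\label{eq:transition}
\begin{aligned}
m\ge M(\bx)+a_\eta\sqrt n\ &\Longrightarrow\ p_m(\bx)\ge1-\eta,\\
m\le M(\bx)-1-a_\eta\sqrt n\ &\Longrightarrow\ p_m(\bx)\le\eta.
\end{aligned}
\end{equation}
\end{thm}
\begin{proof}
By \eqref{eq:almt}, it suffices to prove \eqref{eq:main}. Write $\cK=\partial f(\bx)$ and $\cC=\cone(\cK)$. The lower bound holds because $\lambda\cK\subseteq\cC$ for all $\lambda\ge0$. For the upper bound, consider two cases.

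\emph{Case 1: $f(\bx)>0$.} By \eqref{eq:euler}, the compact convex set $\cK$ omits the origin, so $\cC$ is closed and convex. Let $P$ be the projection onto $\cC$, and define the continuous function
\[
\tau(\bz):=\langle P\bz,\bx\rangle/f(\bx).
\]
Each $P\bz$ lies in $\lambda\cK$ for some $\lambda\ge0$, and \eqref{eq:euler} forces $\lambda=\tau(\bz)$. Let $\mu\ge0$ be a median of $\tau(\bg)$, and let $\cZ=\{\tau=\mu\}$. For every $\bz\in\cZ$ we have $P\bz\in\mu\cK$, so Lemma~\ref{lem:proj} gives
\[
\dist(\bg,\mu\cK)^2\le\dist(\bg,\cC)^2+\|\bg-\bz\|_2^2.
\]
Take the infimum over $\bz\in\cZ$ and then the expectation. By Lemma~\ref{lem:median},
\[
M(\bx)\le D(\mu\cK)\le D(\cC)+D(\cZ)\le\delta(\bx)+1.
\]

\emph{Case 2: $f(\bx)=0$.} Now $\bx$ minimizes $f$, so $\mathbf{0}\in\cK$. By convexity, the sets $\lambda\cK$ increase to $\cC$ as $\lambda\to\infty$. Hence $\dist(\bg,\lambda\cK)^2$, which is at most $\|\bg\|_2^2$, decreases to $\dist(\bg,\cC)^2$. Dominated convergence gives $M(\bx)=\delta(\bx)$.
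\end{proof}

In particular, take any sequence of signals with $n\to\infty$, and fix $\varepsilon>0$. The probability of recovery tends to $1$ if $m\ge M(\bx)+\varepsilon n$, and to $0$ if $m\le M(\bx)-\varepsilon n$. This includes the regime of \cite{ZXCL}, where the number of jumps is proportional to $n$.

\begin{rem}
Isoperimetry is needed only for the constant $1$. The Gaussian Poincar\'e inequality, which gives $\Var h(\bg)\le1$ for every $1$-Lipschitz $h$, already proves \eqref{eq:six}. Indeed, $h=\dist(\bg,\cZ_\pm)$ vanishes with probability at least $1/2$, so $(\E h)^2\le\frac12\E h^2$ by Cauchy--Schwarz. Thus $\E h^2\le2\Var h\le2$, and $D(\cZ)\le4$.
\end{rem}

\begin{rem}
The constant in \eqref{eq:main} cannot be smaller than $1/2$. If no two adjacent entries of $\bx$ are equal, then $\cK$ is a single nonzero vector and $\cC$ is a ray. In this case $M(\bx)=n$ and $\delta(\bx)=n-1/2$.
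\end{rem}

\section{Conclusion}\label{sec:conclusion}
Scaling the subdifferential by the median of its best random scaling costs at most $1$ in mean square distance. This gives the phase transition theorem of \cite{ZXCL} without weak decomposability and without the estimate of \cite{FM}. The proof of \eqref{eq:main} uses only that $f$ is a semi-norm. It therefore applies unchanged to TV on images and graphs, and to $\ell_1$-analysis regularizers, for which weak decomposability can fail \cite{DHAL}.

\end{document}
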